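# Penalized Kernel Estimation of a Well-Conditioned Determinantal Point Process: Rates and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A determinantal point process (DPP) on $N$ items is described by a kernel matrix with about $N^2/2$ free entries. Castella and Pesquet recently proposed to estimate this matrix from $n$ samples by adding an $\ell_1$, nuclear norm or log-determinant penalty to the negative log-likelihood. Their evidence that such penalties improve accuracy is experimental.

We bound this improvement for kernels with eigenvalues in $[1/2,2]$ and entrywise $\ell_1$ norm at most $2N$. With a fixed eigenvalue floor and a suitable weight, global minimizers of the $\ell_1$-penalized criterion have squared Hellinger error $O(N(\log N/n)^{2/3})$. Conversely, for any fixed $\eta>0$, large $N$ and $n\ge N$, every estimator has worst-case risk at least of order $\min\{1,N^{1-\eta}n^{-2/3},N^{2-\eta}/n\}$. The critical sample size is therefore $N^{3/2+o(1)}$. We also construct kernels in this class with at most $N^\eta$ nonzero entries per row on which the three penalties fail. If $n\ge N^3$ is polynomial in $N$ and the estimated eigenvalues are confined to a fixed interval, every nonnegative combination of them gives error at least $N^{2-\eta}/n$ with high probability, however it is tuned. An $\ell_0$ penalty gives $O(N^{1+\eta}\log N/n)$ on the same kernels.

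## 1 Introduction

Determinantal point processes are models for random subsets whose elements repel each other. They are used in summarization, recommendation and other tasks in which a diverse selection is wanted (Kulesza & Taskar, 2012). In these tasks the kernel has to be learned from observed subsets. The number of its entries is quadratic in the size $N$ of the ground set, so it is natural to look for estimators that exploit sparsity.

Castella & Pesquet (2026) showed that the maximum likelihood (ML) estimator of an L-ensemble may fail to exist, and proposed three penalties together with a proximal algorithm. Their simulations indicate that a well-tuned penalty also brings the estimate closer to the true law. This paper asks how large that benefit can be. We consider kernels with eigenvalues in $[1/2,2]$ and $\ell_1$ norm at most $2N$, and we measure the error by the squared Hellinger distance.

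In linear regression, an $\ell_1$ ball of radius $N$ leads to an error of order $N/\sqrt n$, up to logarithms. For DPPs, this would mean that $N^2$ samples are needed, which is no better than the number of parameters. We show that the $\ell_1$-penalized estimator attains the faster rate $Nn^{-2/3}$, up to a logarithm (Theorem 1). We then prove that for $N^{3/2}\le n\le N^3$, no estimator improves on this rate by a power of $N$ (Theorem 2).

One might expect more when the kernel is exactly sparse, since an error close to $N/n$ is then achievable. Theorem 3 gives counterexamples, for polynomial sample sizes and estimators with bounded spectrum. When $n\ge N^3$, no combination of the three penalties improves on the unpenalized rate $N^2/n$ by a power of $N$, even if its weights are chosen with knowledge of the true law. Our results concern global minimizers, and we do not address the cost of finding them.

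### 1.1 Related works

Brunel et al. (2017) studied the unpenalized ML estimator for fixed $N$ and $n\to\infty$. Urschel et al. (2017) determined the sample complexity of recovering the marginal kernel when its nonzero entries are bounded away from zero. Their lower bound uses two signings of a cycle, and one of our constructions is a blow-up of that example. Baraud (2013) gave non-asymptotic Hellinger bounds for estimators based on robust tests. Baraud (2026) obtained the squared Hellinger rate $N^2\log n/n$ for arbitrary kernels with a Bayes-like estimator. Sparsity-inducing penalties were used for low-rank models by Dupuy & Bach (2016). We know of no earlier risk bound, upper or lower, for the $\ell_1$-penalized DPP likelihood.

In regression, minimax rates on $\ell_1$ balls are given by Raskutti et al. (2011). Correlated designs allow smaller tuning parameters and better rates (van de Geer & Lederer, 2013). For some designs, no tuning of the Lasso attains the $\ell_0$ rate (Dalalyan et al., 2017; Zhang et al., 2017). Theorem 3 is an analogue of the latter results in a model where there is no design to choose.

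Our upper bounds follow the information-theoretic approach to penalized likelihood of Barron & Cover (1991), Zhang (2006) and Barron et al. (2008). The step specific to DPPs is a perturbation of the kernel by a complex, nonsymmetric random matrix.

### 1.2 Organization of the paper

Section 2 defines the estimators. Section 3 contains the upper bounds and Section 4 the minimax lower bound. Exactly sparse kernels are treated in Section 5, and Section 6 concludes. Most proofs are in the appendices.

**Notation:**

- The ground set is $\{1,\dots,N\}$ with $N\ge2$. A subset $X$ is identified with $x\in\{\pm1\}^N$, where $x_i=1$ if $i\in X$. We put $D_x=\mathrm{Diag}(x)$ and call such matrices sign matrices.
- $L_S$ is the principal submatrix indexed by $S$. We write $\|L\|$ for the operator norm, $\|L\|_{\rm F}$ for the Frobenius norm, $\|L\|_1=\sum_{i,j}|L_{ij}|$, and $\|L\|_0$ for the number of nonzero entries.
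- $h^2(p,q)=\sum_X(\sqrt{p(X)}-\sqrt{q(X)})^2$. The total variation distance lies between $h^2/2$ and $h$.
- The positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $\epsilon,\eta,\gamma,k,r$, never on $N$ or $n$.

## 2 Problem statement

### 2.1 Determinantal point processes

The L-ensemble with real symmetric kernel $L\succ0$ has law $p_L(X)=\det L_X/\det(I+L)$ and marginal kernel $K=L(I+L)^{-1}$. We also use the centered kernel
$$A=A(L)=2K-I,\qquad L=2(I-A)^{-1}-I .$$
The standard formulas for DPPs then read
$$p_L(x)=2^{-N}\det(I+D_xA),\qquad \mathbb E\prod_{i\in S}x_i=\det A_S. \tag{1}$$
Put $M_x=(D_x+A)^{-1}$, so that $\|M_x\|\le1/(1-\|A\|)$. Replacing $A$ by $A+H$ multiplies the probability of $x$ by $\det(I+M_xH)$.

By decomposing permutations into cycles in (1), the joint cumulant of $(x_i)_{i\in S}$ is
$$\kappa_S(A)=(-1)^{|S|-1}\sum_{\pi}\prod_{i\in S}A_{i\pi(i)}, \tag{2}$$
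where $\pi$ runs over the cyclic permutations of $S$. In particular $\kappa_i=A_{ii}$, $\kappa_{ij}=-A_{ij}^2$ and $\kappa_{ijl}=2A_{ij}A_{jl}A_{li}$.

### 2.2 Penalized criteria and estimation

We observe independent samples $X_1,\dots,X_n$ from $p_{L^*}$. The criteria of Castella & Pesquet (2026) have the form
$$f_{\rm ML}(L)+\nu\mathcal P(L),\qquad f_{\rm ML}(L)=-\frac1n\sum_{i=1}^n\log p_L(X_i), \tag{3}$$
and are minimized over $L\succeq\epsilon I$. We call $\mathcal P$ *admissible* if it is a convex combination of their three penalties: $\|L\|_1$, the nuclear norm $\operatorname{tr}L$, and $\log\det(I+L)$. An admissible penalty satisfies $0\le\mathcal P(L)\le\|L\|_1$.

We fix $\epsilon\in(0,1/2]$ and set
$$\mathcal C_\epsilon=\{L:\epsilon I\preceq L\preceq\epsilon^{-1}I\},\qquad \mathcal B=\{L\in\mathcal C_{1/2}:\|L\|_1\le2N\}.$$
Where stated, we minimize over $\mathcal C_\epsilon$. The upper eigenvalue bound is our addition, and it guarantees a minimizer even for $\nu=0$. Finally, we write
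$$G(L)=f_{\rm ML}(L^*)-f_{\rm ML}(L),\qquad h(L)=h(p_L,p_{L^*}),\qquad \rho=\min\{n^{-2/3},N/n\}.$$

## 3 Properties of the penalized estimator

### 3.1 A uniform bound on the likelihood

The following bound holds in either of two parametrizations:

- **(L)** $W_L=L$, and $M_X$ is $L_X^{-1}$ padded with zeros.
- **(A)** $W_L=A(L)$, and $M_X=(D_x+A(L))^{-1}$.

**Proposition 1** *Fix a parametrization, numbers $v_{ij}\in(0,v]$, and countably many real matrices $\Gamma$ with positive weights $w(\Gamma)$ of sum at most one. Put*
$$\mathcal D(L)=\max_X\Big\{\sum_{i,j}v_{ij}(M_X)_{ij}^2+2v^2\|M_X\|_{\rm F}^4\Big\}.$$
*With probability at least $1-e^{-t}$, for all $\Gamma$ and all $L\succ0$ with $v\max_X\|M_X\|_{\rm F}^2\le1/2$,*
$$G(L)+\tfrac12h^2(L)\le\mathcal D(L)+\frac2n\Big(\sum_{i,j}\frac{(W_L-\Gamma)_{ij}^2}{v_{ij}}+\log\frac1{w(\Gamma)}+t\Big).$$

The proof is in Appendix A. Determinants are affine in each entry. For this reason, independent perturbations of variance $v$ in all $N^2$ entries of a well-conditioned kernel cost only $O(Nv)$ in log-likelihood, instead of $O(N^2v)$. Taking $\Gamma$ in a lattice gives the next statement.

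**Corollary 1** *Let $\sigma>0$ satisfy $N\sigma^2\le\epsilon^2/2$. Each of the following holds with probability at least $1-e^{-t}$, where $C_0$ depends only on $\epsilon$:*
$$(\forall L\succeq\epsilon I)\qquad G(L)+\tfrac12h^2(L)\le\frac{2N\sigma^2}{\epsilon^2}+\frac{8\log N}{n\sigma}\|L\|_1+\frac{2(t+3)}n, \tag{4}$$
$$(\forall L\in\mathcal C_\epsilon)\qquad G(L)+\tfrac12h^2(L)\le C_0\,\frac{\|L\|_0\log(nN)+t}{n}. \tag{5}$$

### 3.2 Risk bounds

**Theorem 1** *Let $L^*\succeq\epsilon I$ and $\nu>0$. With probability at least $1-e^{-t}$, every minimizer $\hat L$ of $f_{\rm ML}(L)+\nu\|L\|_1$ over $L\succeq\epsilon I$ satisfies*
$$h^2(\hat L)\le2\nu\|L^*\|_1+\frac{256\,N\log^2N}{(\epsilon n\nu)^2}+\frac{4(t+3)}n. \tag{6}$$
*The same bound holds for every $\hat L\succeq\epsilon I$ whose criterion value is at most that of $L^*$.*

Corollary 1 and Theorem 1 are proved in Appendix B. For $L^*\in\mathcal B$ and $\nu=(\log N/n)^{2/3}$, integration over $t$ gives
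$$\mathbb E\,h^2(\hat L)\le CN(\log N/n)^{2/3}.$$
The error therefore vanishes when $n/(N^{3/2}\log N)\to\infty$.

Inequality (5) supplies two benchmarks for $L^*\in\mathcal C_\epsilon$. The unpenalized estimator over $\mathcal C_\epsilon$ has risk $O(N^2\log(nN)/n)$. The estimator over $\mathcal C_\epsilon$ with penalty $C_0\|L\|_0\log(nN)/n$ has risk
$$O\big(\|L^*\|_0\log(nN)/n\big). \tag{7}$$

## 4 Minimax lower bound

### 4.1 Hellinger distance and cumulants

Our lower bounds rest on an inequality whose constant does not depend on $N$ (Appendix C).

**Proposition 2** *For every $k\ge1$ there is $c_k>0$ such that, for all $N$ and all $L,\tilde L\succ0$,*
$$h^2(p_L,p_{\tilde L})\ge c_k\min\Big\{1,\sum_{1\le|S|\le k}\big(\kappa_S(A(L))-\kappa_S(A(\tilde L))\big)^2\Big\}.$$

### 4.2 A sparse kernel with dense correlations

Let $d\ge4$ be a power of two. Let $U$ be the symmetric orthogonal Sylvester–Hadamard matrix of order $d$, whose entries are $\pm d^{-1/2}$. Let $U_j$ act as $U$ on the $j$-th factor of $(\mathbb R^d)^{\otimes r}$. We define the *flat block*, of order $b=d^r$, by
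$$B=I+\frac1{4r}\sum_{j=1}^rU_j.$$

**Proposition 3** *The matrix $B$ has at most $rd$ nonzero entries per row and eigenvalues in $[3/4,5/4]$. Moreover $\|B\|_1\le b(1+\sqrt d/4)$ and $\|A(B)\|\le1/7$. There is $\alpha>0$, depending only on $r$, such that $|A(B)_{ij}|\ge\alpha b^{-1/2}$ for all $i\ne j$.*

The proof is in Appendix D. Since $\kappa_{ij}=-A_{ij}^2$, each pair covariance responds linearly to a small change in the corresponding entry of $A(B)$. Perturbing many flat blocks of order about $n^{1/3}$ gives the following result (Appendix E).

**Theorem 2** *For every $\eta\in(0,1)$ there is $c>0$ such that, for $N$ large enough and all $n\ge N$, every estimator $\hat p$ of the law satisfies*
$$\sup_{L^*\in\mathcal B}\mathbb E\,h^2(\hat p,p_{L^*})\ge c\min\{1,N^{1-\eta}\rho\}.$$

On $\mathcal B$, the minimax risk is thus $\min\{1,N\rho\}$ up to logarithms and a factor $N^\eta$. In this sense the $\ell_1$-penalized estimator is optimal for $n\le N^3$, and the unpenalized one is optimal for $n\ge N^3$.

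## 5 Exactly sparse kernels

### 5.1 Failure of the three penalties

By (7), kernels of $\mathcal B$ with at most $N^\eta$ nonzero entries per row can be learned with risk $O(N^{1+\eta}\log(nN)/n)$. The criteria (3) do not achieve this in general.

**Theorem 3** *Fix $\epsilon\in(0,1/2]$, $\eta\in(0,1/4]$ and $\gamma\ge3$, and let $N\to\infty$ with $n\le N^\gamma$. In each case below there is $L^*\in\mathcal B$, with at most $N^\eta$ nonzero entries per row, for which the conclusion holds with probability $1-o(1)$. Minimizers of (3) are taken over $\mathcal C_\epsilon$.*

*(i) Let $n\ge N^{3/2}$ and $N^\eta\rho\le\nu_0\le N^{-1/4}$. For $\mathcal P=\|\cdot\|_1$, simultaneously for all $\nu\ge\nu_0$, every minimizer satisfies*
$$h^2(\hat L)\ge\min\{c,N^{1-\eta}\nu_0\}.$$

*(ii) Let $n\ge N^3$. Simultaneously for all admissible $\mathcal P$ and all $\nu\ge0$, every minimizer satisfies*
$$h^2(\hat L)\ge N^{2-\eta}/n.$$

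Part (i) shows that the first term of (6) is nearly attained on sparse kernels. For example, any weight $\nu\ge n^{-1/2}$, which includes the customary $\sqrt{\log N/n}$, can leave a constant error when $N^{3/2}\le n\le N^{2-2\eta}$.

Part (ii) is simultaneous in the weights, so it covers cross-validated and oracle choices. At $n=N^3$ its bound equals $N^{1-\eta}n^{-2/3}$. Hence the exponent $2/3$ of Section 3.2 cannot be raised under the additional assumption of exact sparsity.

### 5.2 Construction of the kernel

Let $N^{1/2}/n\le\nu_0\le N^{-1/4}$, and put
$$\delta=\eta/30,\qquad k=1+\lceil\gamma/\delta\rceil,\qquad r=\lceil1/\delta\rceil,\qquad a=\lceil\nu_0^{-1/(k-1)}\rceil.$$
Then $k\ge9$, $a\to\infty$ and $a\le2N^\delta$.

Let $T^+$ be the adjacency matrix of the $k$-cycle, and let $T^-$ be the same matrix with one edge negated. With $J$ the all-ones matrix of order $a$, define
$$A^\pm=\frac1{8a}\,T^\pm\otimes J,\qquad L^\pm=2(I-A^\pm)^{-1}-I.$$
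These *cyclic blocks* consist of $k$ layers of $a$ items, and $\|A^\pm\|\le1/4$. The matrix $L^+$ has nonnegative entries and row sums $5/3$.

Let $B$ be the largest flat block of order $b=d^r\le N^{1-3\delta}$, so that $b\ge2^{-r}N^{1-3\delta}$ and $d\le N^\delta$. Put $m=\lfloor(N-b)/(ka)\rfloor$, which is at least $cN^{1-\delta}$, and
$$L^*=(L^+)^{\oplus m}\oplus B\oplus I,\qquad L'=(L^-)^{\oplus m}\oplus B\oplus I.$$
The identity fills the fewer than $ka$ remaining items. The last two summands have $\ell_1$ norm $o(m)$. For large $N$, we therefore have $L^*\in\mathcal B$ and $L'\in\mathcal C_{1/2}$, and each row of $L^*$ has at most $\max\{ka,rd\}\le N^\eta$ nonzero entries.

The laws of $L^*$ and $L'$ are very close, but every admissible penalty prefers $L'$. This is what defeats large weights.

**Proposition 4** *Put $\beta=4\cdot8^{-k}$. Uniformly over admissible $\mathcal P$:*

*(a) $\mathcal P(L')\le\mathcal P(L^*)-\beta m$.*

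*(b) With probability $1-o(1)$, $G(L')\ge-o(\nu_0m)$.*

*(c) Every $L\succ0$ with $h^2(L)<\min\{c_k,N^{1-4\delta}\nu_0\}$ has $\mathcal P(L)\ge\mathcal P(L^*)-o(m)$.*

Small weights are defeated by overfitting. Accurate kernels can gain little likelihood, whereas a larger gain is available in the flat block.

**Proposition 5** *If $n\ge N^3$, then with probability $1-o(1)$, every $L\in\mathcal C_\epsilon$ with $h^2(L)\le N^{2-\eta}/n$ has $G(L)\le CN^{2-10\delta}/n$.*

**Proposition 6** *If $n\ge N^3$, then with probability $1-o(1)$ there is $L''\in\mathcal C_{1/2}$ with $\|L''\|_1\le3N$ and $G(L'')\ge b^2/(25n)$.*

These propositions are proved in Appendices F, G and H.

### 5.3 Proof of Theorem 3

(i) The given $\nu_0$ lies in the range of Section 5.2. Take $t=\log N$, and apply (4) with $\sigma=\epsilon n^{-1/3}/2$ if $n\le N^3$, and (5) otherwise. We obtain
$$G(L)\le C\rho\log N\,(\|L\|_1+N)\qquad(L\in\mathcal C_\epsilon).$$
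Comparing the criterion at $\hat L$ and at $L'$, and using Proposition 4(b), gives
$$\|\hat L\|_1\le\|L'\|_1+\frac{G(\hat L)-G(L')}\nu\le\|L'\|_1+CN^{-\eta}\log N\,(\|\hat L\|_1+N)+o(m).$$
Since $\|L'\|_1\le2N$ and $N^{1-\eta}\log N=o(m)$, it follows that $\|\hat L\|_1\le\|L'\|_1+o(m)$. Parts (a) and (c) of Proposition 4 now force $h^2(\hat L)\ge\min\{c_k,N^{1-4\delta}\nu_0\}$.

(ii) Take $\nu_0=N^{1-7\delta}/n$, and suppose that a minimizer has $h^2(\hat L)<N^{2-\eta}/n$. If $\nu\ge\nu_0$, Proposition 4 gives
$$G(\hat L)\ge G(L')+\nu\big(\mathcal P(\hat L)-\mathcal P(L')\big)\ge(\beta-o(1))\nu_0m\ge cN^{2-8\delta}/n.$$
If $\nu\le\nu_0$, Proposition 6 gives
$$G(\hat L)\ge G(L'')-\nu\mathcal P(L'')\ge\frac{b^2}{25n}-3N\nu_0\ge cN^{2-6\delta}/n.$$
Both bounds contradict Proposition 5 for large $N$. The events used do not depend on $\nu$ or $\mathcal P$. ∎

## 6 Conclusion

For kernels with eigenvalues in $[1/2,2]$ and $\ell_1$ norm at most $2N$, the $\ell_1$-penalized likelihood learns the law from $N^{3/2+o(1)}$ samples, and no method has a smaller exponent. For polynomial $n\ge N^3$ and estimators in $\mathcal C_\epsilon$, all three penalties lose a factor of almost $N$ against the $\ell_0$ penalty on some sparse kernels.

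Two questions remain open. Theorem 3 does not cover weights $\nu<N^\eta n^{-2/3}$ when $n<N^3$, so the best tuning on exactly sparse kernels is undetermined in that range. We also do not know whether a polynomial-time algorithm attains the rate of Theorem 1.

## References

N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. In *STOC*, 2019. arXiv:1811.01816.

Y. Baraud. Estimation of the density of a determinantal process. *Confluentes Mathematici*, 5(1), 2013.

Y. Baraud. Robust Bayes-like estimation of the distribution of a determinantal process. arXiv:2611.09426, 2026.

A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4), 1991.

A. Barron, C. Huang, J. Li, and X. Luo. The MDL principle, penalized likelihoods, and statistical risk. In *Festschrift for Jorma Rissanen*, 2008.

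J. Borcea, P. Brändén, and T. Liggett. Negative dependence and the geometry of polynomials. *Journal of the AMS*, 22(2), 2009.

V.-E. Brunel, A. Moitra, P. Rigollet, and J. Urschel. Maximum likelihood estimation of determinantal point processes. arXiv:1701.06501, 2017.

M. Castella and J.-C. Pesquet. Kernel matrix estimation of a determinantal point process from a finite set of samples: Properties and algorithms. *Transactions on Machine Learning Research*, 2026.

A. Dalalyan, M. Hebiri, and J. Lederer. On the prediction performance of the Lasso. *Bernoulli*, 23(1), 2017.

C. Dupuy and F. Bach. Learning determinantal point processes in sublinear time. arXiv:1610.05925, 2016.

A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 5(2–3), 2012.

R. Lyons. Determinantal probability measures. *Publications Mathématiques de l'IHÉS*, 98, 2003.

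G. Raskutti, M. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57(10), 2011.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

J. Urschel, V.-E. Brunel, A. Moitra, and P. Rigollet. Learning determinantal point processes with moments and cycles. arXiv:1703.00539, 2017.

S. van de Geer and J. Lederer. The Lasso, correlated design, and improved oracle inequalities. *IMS Collections*, 9, 2013.

T. Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34(5), 2006.

Y. Zhang, M. Wainwright, and M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*, 11(1), 2017.

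## A Proof of Proposition 1

**Perturbing a determinant.** Let $\xi$ be an $N\times N$ matrix of independent circular complex Gaussian variables with $\mathbb E|\xi_{ij}|^2=v_{ij}$. Write $M=M_X$. Jensen's formula gives $\mathbb E\log|y+z\xi_{ij}|\ge\log|y|$ for all $y,z\in\mathbb C$. Applying it to one entry at a time, we get
$$\mathbb E\log|\det(I+M\xi)|\ge0. \tag{8}$$
By the Cauchy–Binet formula,
$$\det(I+M\xi)=\sum_{|S|=|T|}\det M_{T,S}\,\det\xi_{S,T}.$$
Distinct minors of $\xi$ are orthogonal in $L^2$, and a minor of order $j$ has second moment at most $j!\,v^j$. The sum of the squared minors of $M$ of order $j$ is the $j$-th elementary symmetric function of its squared singular values. It is thus at most $\|M\|_{\rm F}^{2j}/j!$. Consequently,
$$\mathbb E|\det(I+M\xi)|^2\le1+\sum_{i,j}v_{ij}M_{ij}^2+\sum_{j\ge2}(v\|M\|_{\rm F}^2)^j\le1+\mathcal D(L). \tag{9}$$

**Perturbing the law.** For a complex matrix $W$, let $\Phi_X(W)=\det W_X$ in case (L) and $\Phi_X(W)=\det(I+D_xW)$ in case (A). Let $q_W$ be the probability law proportional to $|\Phi_X(W)|$. In both cases $\Phi_X(W_L+\xi)=\Phi_X(W_L)\det(I+M_X\xi)$.

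Apply (8) to the numerator of $q_{W_L+\xi}$, and apply Jensen's inequality and (9) to its denominator. For every $X$, this gives
$$\mathbb E\log q_{W_L+\xi}(X)\ge\log p_L(X)-\tfrac12\mathcal D(L). \tag{10}$$
The squared Hellinger distance is at most the Kullback–Leibler divergence, so also
$$\mathbb E\,h^2(p_L,q_{W_L+\xi})\le\tfrac12\mathcal D(L). \tag{11}$$

**Uniformity.** Let $\Pi=\sum_\Gamma w(\Gamma)\,\mathrm{Law}(\Gamma+\xi)$ and
$$\psi(W)=\frac1n\sum_{i=1}^n\log\frac{q_W(X_i)}{p_{L^*}(X_i)}+h^2(q_W,p_{L^*}).$$
For fixed $W$, the expectation of $e^{n\psi(W)/2}$ over the data is $(1-h^2/2)^ne^{nh^2/2}\le1$, where $h=h(q_W,p_{L^*})$. By Markov's inequality, $\int e^{n\psi/2}d\Pi\le e^t$ with probability at least $1-e^{-t}$.

On this event, Jensen's inequality gives, for every $\varrho=\mathrm{Law}(W_L+\xi)$ and every $\Gamma$,
$$\frac n2\int\psi\,d\varrho\le\int\log\frac{d\varrho}{d\Pi}\,d\varrho+t\le\sum_{i,j}\frac{(W_L-\Gamma)_{ij}^2}{v_{ij}}+\log\frac1{w(\Gamma)}+t.$$
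Finally, $h^2(q_W,p_{L^*})\ge\frac12h^2(L)-h^2(p_L,q_W)$. Together with (10) and (11), this gives $\int\psi\,d\varrho\ge G(L)+\frac12h^2(L)-\mathcal D(L)$. ∎

## B Proofs of Corollary 1 and Theorem 1

Use parametrization (L) with $v_{ij}=v=\sigma^2$. For $L\succeq\epsilon I$ we have $\|M_X\|_{\rm F}^2\le N/\epsilon^2$, and hence $\mathcal D(L)\le2N\sigma^2/\epsilon^2$. Given $L$, let $\Gamma$ be obtained by rounding its entries towards zero in $\sigma\mathbb Z$.

For (4), take $w(\Gamma)=e^{-3}N^{-2\|\Gamma\|_1/\sigma}$. The weights sum to $e^{-3}(1+2/(N^2-1))^{N^2}\le1$. We have $\|\Gamma\|_1\le\|L\|_1$ and $\|L-\Gamma\|_{\rm F}^2\le\sigma\|L\|_1$. Since $1+2\log N\le4\log N$, Proposition 1 gives (4).

For (5), take $\sigma^2=\epsilon^2/(2nN)$ and restrict the entries of $\Gamma$ to $[-1/\epsilon,1/\epsilon]$. Let $R$ be the number of their possible nonzero values, and take $w(\Gamma)=e^{-1}(N^2R)^{-\|\Gamma\|_0}$. These weights sum to $e^{-1}(1+N^{-2})^{N^2}\le1$. We have $\|\Gamma\|_0\le\|L\|_0$, $\|L-\Gamma\|_{\rm F}^2\le\sigma^2\|L\|_0$ and $\log(N^2R)\le C\log(nN)$, which gives (5).

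For Theorem 1, put $\sigma=8\log N/(n\nu)$. The middle term of (6) is $4N\sigma^2/\epsilon^2$. If it exceeds $2$, the bound is trivial. Otherwise (4) applies, and we combine it with $G(\hat L)\ge\nu(\|\hat L\|_1-\|L^*\|_1)$. ∎

## C Proof of Proposition 2

**A variance bound.** We use Theorem 1.1 of Anari et al. (2019): for a strongly log-concave law on sets of size $N$, the down-up walk has spectral gap at least $1/N$. This walk deletes a uniformly chosen element and resamples the set conditionally on containing the rest. The theorem applies to projection DPPs, since their generating polynomials are homogeneous and real stable (Borcea et al., 2009), and hence strongly log-concave.

As in Lyons (2003), realize a DPP with marginal kernel $K$ as the restriction to the first $N$ items of the DPP $Y$ with kernel
$$\begin{pmatrix}K&\sqrt{K-K^2}\\ \sqrt{K-K^2}&I-K\end{pmatrix}.$$
This is a projection of rank $N$. Let $f$ be a multiaffine polynomial in $x_1,\dots,x_N$, and let $i$ be uniform in $Y$. The spectral gap gives
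$$\operatorname{Var}f\le N\,\mathbb E\operatorname{Var}\big(f(Y)\mid Y\setminus i\big)\le N\,\mathbb E\big(f(Y)-f(Y\setminus i)\big)^2\le4\sum_{j=1}^N\mathbb E(\partial_jf)^2.$$
Applying this bound repeatedly to the derivatives yields
$$\operatorname{Var}f\le\sum_{T\ne\emptyset}4^{|T|}\,|T|!\,(\mathbb E\,\partial_Tf)^2. \tag{12}$$

**Test functions.** Put $p=p_L$, $q=p_{\tilde L}$ and $h=h(p,q)$. We may assume $h^2\le1/2$. Take commuting variables $z_i$ with $z_i^2=0$, write $z_S=\prod_{i\in S}z_i$, and define the Appell polynomials $P_S$ by
$$\sum_SP_S(x)z_S=\frac{\prod_i(1+x_iz_i)}{\mathbb E_p\prod_i(1+x_iz_i)}.$$
Then $\mathbb E_pP_S=0$ for $S\ne\emptyset$. Also $\partial_TP_S=P_{S\setminus T}$ if $T\subseteq S$, and $\partial_TP_S=0$ otherwise. Let $u_S=\mathbb E_qP_S$, and let $\Delta\kappa_S$ be the cumulant under $q$ minus that under $p$. The moment–cumulant formula gives
$$\sum_Su_Sz_S=\exp\Big(\sum_{S\ne\emptyset}\Delta\kappa_Sz_S\Big). \tag{13}$$

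Put $V_j=\sum_{|S|=j}u_S^2$, so that $V_0=1$. For $1\le j\le k$ take $f=\sum_{|S|=j}u_SP_S$. Then $\mathbb E_pf=0$ and $\mathbb E_qf=V_j$. By the Cauchy–Schwarz inequality,
$$\sum_{|T|=l}(\mathbb E_q\partial_Tf)^2\le\binom jlV_jV_{j-l}.$$
Under $p$, only derivatives of order $j$ have nonzero mean. Thus (12) gives
$$\operatorname{Var}_pf+\operatorname{Var}_qf\le CV_j(V_0+\dots+V_{j-1}).$$

On the other hand, $V_j=\sum_x(f-V_j/2)(\sqrt q-\sqrt p)(\sqrt q+\sqrt p)$. The Cauchy–Schwarz inequality gives
$$V_j^2\le2h^2\big(\operatorname{Var}_pf+\operatorname{Var}_qf+V_j^2/2\big).$$
Since $h^2\le1/2$, we get $V_j\le Ch^2(V_0+\dots+V_{j-1})$. By induction, $V_j\le Ch^2$ for $1\le j\le k$.

Take the logarithm in (13). For homogeneous elements of degrees $i$ and $j$, the $\ell_2$ norm of the coefficients of their product is at most $\binom{i+j}i^{1/2}$ times the product of their norms. Hence $\sum_{|S|\le k}(\Delta\kappa_S)^2\le Ch^2$. ∎

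## D Proof of Proposition 3

The $U_j$ are commuting symmetric involutions. Each row of $U_j$ has $d$ nonzero entries and $\ell_1$ norm $\sqrt d$. This gives all claims except the last. For that claim, put $s=y/(4r)$ and write
$$(I+B)^{-1}=\int_0^\infty e^{-2y}\,(\cosh s\;I-\sinh s\;U)^{\otimes r}\,dy.$$
Since $d\ge4$, each entry of $\cosh s\;I-\sinh s\;U$ has modulus at least $d^{-1/2}\sinh s$, and its sign does not depend on $s>0$. There is therefore no cancellation in the integral. As $A(B)=I-2(I+B)^{-1}$, we may take $\alpha=2\int_0^\infty e^{-2y}\sinh^r(y/(4r))\,dy$. ∎

## E Proof of Theorem 2

We use Assouad's method (see Tsybakov, 2009). Take $r=\lceil1/\eta\rceil$ and the largest flat block with $b=d^r\le\min\{n^{1/3},N^{1-\eta/2}\}$. Then $\sqrt d\le N^{\eta/2}$, so $m=\lfloor N/(b\sqrt d)\rfloor\ge1$. Put $\tau=c_0\sqrt{b/n}$, where $c_0\le1/8$ will be chosen below. Note that $\tau b\le1/8$.

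**The family.** Start from $A^0=A(B)^{\oplus m}\oplus0$. Let $E$ be the set of the $m\binom b2$ pairs lying inside a flat block. For $s\in\{\pm1\}^E$, add $\tau s_{ij}$ to the entries $(i,j)$ and $(j,i)$ of $A^0$. Call the resulting matrix $A^s$, its kernel $L^s$ and its law $p_s$.

We have $\|A^s\|\le1/7+1/8<1/3$, so $L^s\in\mathcal C_{1/2}$. By the resolvent identity, each perturbed block of $L^s$ is within $\frac92\tau b\le1$ of $B$ in Frobenius norm, and hence within $b$ in $\ell_1$ norm. Thus $\|L^s\|_1\le N+mb\sqrt d\le2N$, and $L^s\in\mathcal B$.

**Separation.** Changing $s_{ij}$ changes $\kappa_{ij}$ by $4\tau|A^0_{ij}|\ge4\alpha\tau b^{-1/2}$ in modulus. With $d_H$ the Hamming distance, Proposition 2 gives
$$h^2(p_s,p_{s'})\ge c\min\{1,\tau^2|E|/b\}\,\frac{d_H(s,s')}{|E|}. \tag{14}$$

**Testing.** Let $s^e$ be $s$ with the coordinate $e=\{i,j\}$ changed, and put $M=(D_x+A^s)^{-1}$. Then
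$$p_{s^e}(x)/p_s(x)=(1-2\tau s_eM_{ij})^2-4\tau^2M_{ii}M_{jj}.$$
We have $\|M\|\le3/2$, so $\sum_{\{i,j\}\in E}M_{ij}^2\le Cmb$. The average of $\chi^2(p_{s^e}\|p_s)$ over $e$ is therefore at most $C(\tau^2/b+\tau^4)\le Cc_0^2/n$. By the inequalities of Pinsker and Jensen, for $c_0$ small the average total variation distance between $p_s^{\otimes n}$ and $p_{s^e}^{\otimes n}$ is at most $1/2$. For uniform $s$, every estimator $\hat s$ consequently has $\mathbb E\,d_H(\hat s,s)\ge|E|/4$.

Given $\hat p$, let $p_{\hat s}$ be a nearest member of the family, so that $h(p_{\hat s},p_s)\le2h(\hat p,p_s)$. By (14), the average risk of $\hat p$ is at least $c\min\{1,mb^2/n\}$. Finally, $mb\ge N^{1-\eta/2}/2$ and $b/n\ge2^{-r}N^{-\eta/2}\rho$. ∎

## F Proof of Proposition 4

**(a)** We have
$$L^\pm=I+2\sum_{j\ge1}(A^\pm)^j,\qquad \log\det(I+L^\pm)=ka\log2+\sum_{j\ge1}\frac{\operatorname{tr}(A^\pm)^j}j.$$
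Entrywise, $|(A^-)^j|\le(A^+)^j$. The $k$-cycle has $2k$ closed walks of length $k$ that go around it, so $\operatorname{tr}(A^+)^k-\operatorname{tr}(A^-)^k=4k\,8^{-k}$. Passing from $L^+$ to $L^-$ thus lowers both the trace and the log-determinant penalty by at least $\beta$. No off-diagonal entry grows in modulus, so the $\ell_1$ norm also drops by at least $\beta$. All three penalties are additive over blocks.

**(b)** Let $\bar x_j$ be the average of $x$ over layer $j$. By (1) and Sylvester's determinant identity,
$$p_{L^\pm}(x)=2^{-ka}\det\big(I_k+\tfrac18\mathrm{Diag}(\bar x)T^\pm\big).$$
Both determinants are at least $(3/4)^k$, and they differ by $\pm4\cdot8^{-k}\prod_j\bar x_j$. Under the uniform law, $\mathbb E\prod_j\bar x_j^2=a^{-k}$. Hence $\chi^2(p_{L^+}\|p_{L^-})\le a^{-k}\le\nu_0/a$.

It follows that $\mathbb E\,e^{-nG(L')}\le(1+\nu_0/a)^{mn}$. With probability at least $1-1/N$, we get $-G(L')\le m\nu_0/a+\log N/n=o(\nu_0m)$.

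**(c)** Put $A=A(L)$ and $\Delta\kappa_S=\kappa_S(A)-\kappa_S(A(L^*))$. Call a cyclic block $Z$ *good* if
$$\sum_{S\subseteq Z,\ 1\le|S|\le k}(\Delta\kappa_S)^2\le(64a)^{-k}.$$
By Proposition 2, the number of other cyclic blocks is at most $Ca^kN^{1-4\delta}\nu_0\le CaN^{1-4\delta}$. Their total contribution to $\mathcal P(L^*)$ is at most $Ca^2N^{1-4\delta}=o(m)$.

*Structure of a good block.* The cumulants of orders one and two give $\big||A_{ij}|-A^+_{ij}\big|\le a^{-k/4}$ for all $i,j\in Z$. Let $\Sigma_{ij}$ be the sign of $A_{ij}$ if $i,j$ are in adjacent layers, and zero otherwise. Then $8aA_Z=\Sigma+O(a^{1-k/4})$ entrywise. By (2), for $S\subseteq Z$ with $|S|\le k$,
$$(8a)^{|S|}\Delta\kappa_S=\kappa_S(\Sigma)-\kappa_S(8aA^+)+o(1). \tag{15}$$
For $|S|=4$, the left side is $O(a^{4-k/2})=o(1)$ and the two cumulants on the right are integers. They are therefore equal. This means that the product of the signs along every 4-cycle of $\Sigma$ is positive.

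Choose one item $y_j$ in each layer $j$, with indices modulo $k$. After conjugation by a sign matrix, the submatrix of $\Sigma$ on these items is $T^+$ or $T^-$. We may also arrange that $\Sigma_{uy_{j+1}}=\Sigma_{y_jy_{j+1}}$ for every other item $u$ of layer $j$. The 4-cycle $(u,y_{j+1},y_j,y_{j-1})$ gives $\Sigma_{uy_{j-1}}=\Sigma_{y_jy_{j-1}}$. For $u'\ne y_{j+1}$ in layer $j+1$, the 4-cycle $(u,u',y_j,y_{j+1})$ then gives $\Sigma_{uu'}=\Sigma_{y_jy_{j+1}}$. So $\Sigma$ is conjugate to $8aA^+$ or to $8aA^-$.

In the second case, (15) gives $|\Delta\kappa_S|\ge3(8a)^{-k}$ for each of the $a^k$ sets with one item per layer. Their squares sum to at least $9(64a)^{-k}$, which is impossible in a good block. Hence, for some sign matrix $D=\mathrm{Diag}(s)$, we have $\|A_Z-DA^+D\|\le Ca^{1-k/4}$. With $\Lambda_Z=2(I-A_Z)^{-1}-I$, it follows that
$$\|\Lambda_Z-DL^+D\|\le Ca^{1-k/4}=o(1/a). \tag{16}$$

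*The penalties.* The Schur complement formula gives $((I-A)^{-1})_Z\succeq(I-A_Z)^{-1}$, that is, $L_Z\succeq\Lambda_Z$. By (16) and the nonnegativity of the entries of $L^+$,
$$\|L_Z\|_1\ge s^\top L_Zs\ge s^\top\Lambda_Zs=\|L^+\|_1-o(1),\qquad \operatorname{tr}L_Z\ge\operatorname{tr}L^+-o(1).$$
Fischer's inequality, applied to $(I+L)^{-1}=(I-A)/2\preceq I$, gives
$$\log\det(I+L)\ge\sum_{Z\text{ good}}\log\det(I+\Lambda_Z).$$
By (16), each term equals $\log\det(I+L^+)+o(1)$.

For each of the three penalties, the value at $L$ is thus at least the contribution of the good blocks to the value at $L^*$, minus $o(m)$. The remaining parts of $L^*$ contribute $o(m)$. ∎

## G Proof of Proposition 5

Put $\lambda=N^{-5\delta}$ and $h_0=\lambda^3N/\sqrt n$, so that $h_0^2=N^{2-\eta}/n=o(1)$. Let $L\in\mathcal C_\epsilon$ have $h(L)\le h_0$, and write $A=A(L)$, $A^*=A(L^*)$. Proposition 2 gives
$$\sum_{1\le|S|\le3}(\Delta\kappa_S)^2\le Ch_0^2. \tag{17}$$

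Split $A=A_{\rm in}+A_{\rm off}$ according to the diagonal blocks of $L^*$. Since $A^*$ vanishes outside these blocks, (17) and the Cauchy–Schwarz inequality give
$$\|A_{\rm off}\|_{\rm F}^2\le CNh_0. \tag{18}$$

**The flat block.** Let $F$ be its index set. By (17), some $l\in F$ has $\sum_{\{i,j\}\subseteq F\setminus l}(\Delta\kappa_{ijl})^2\le Ch_0^2/b$. Choose a sign matrix $D$ such that $\tilde A=DA^*_FD$ satisfies $A_{il}\tilde A_{il}\ge0$ for all $i\in F\setminus l$. For distinct $i,j\in F$, Proposition 3 gives
$$(|A_{ij}|-|\tilde A_{ij}|)^2\le\alpha^{-2}b\,(\Delta\kappa_{ij})^2.$$
If $A_{ij}\tilde A_{ij}<0$, then $i,j\ne l$ and $\kappa_{ijl}(A)\,\kappa_{ijl}(\tilde A)\le0$. In that case $|\Delta\kappa_{ijl}|\ge2\alpha^2|\tilde A_{ij}|/b$. Adding the errors in modulus, in sign and on the diagonal, we obtain
$$\|A_F-\tilde A\|_{\rm F}^2\le Cbh_0^2. \tag{19}$$

**Application of Proposition 1.** Use parametrization (A) and $t=\log N$. Take variance $v_{\rm in}=\lambda^2N/n$ inside the blocks and $v=\lambda/\sqrt n\ge v_{\rm in}$ outside them. Let $\Gamma$ range, with equal weights, over the block diagonal matrices that equal some $DA^*_FD$ on $F$ and have entries in $\sqrt{v_{\rm in}}\,\mathbb Z\cap[-1,1]$ in the other blocks.

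These other blocks have at most $kaN$ entries, so $\log(1/w(\Gamma))\le CaN\log N$. By (18) and (19), some $\Gamma$ satisfies
$$\sum_{i,j}\frac{(A-\Gamma)_{ij}^2}{v_{ij}}\le kaN+\frac{Cbh_0^2}{v_{\rm in}}+\frac{CNh_0}v\le C\lambda^2N^2.$$

It remains to bound $\mathcal D(L)$. We have $\|A_{\rm in}\|\le\|A\|\le(1-\epsilon)/(1+\epsilon)$. Thus $\|M_x\|\le1/\epsilon$ and $v\|M_x\|_{\rm F}^2=o(1)$. The matrix $(D_x+A_{\rm in})^{-1}$ is block diagonal, and by the resolvent identity it is within $C\|A_{\rm off}\|_{\rm F}$ of $M_x$ in Frobenius norm. Therefore
$$\mathcal D(L)\le C(Nv_{\rm in}+vNh_0+N^2v^2)\le C\lambda^2N^2/n.$$
Since $aN\log N=o(\lambda^2N^2)$, Proposition 1 gives $G(L)\le C\lambda^2N^2/n$. ∎

## H Proof of Proposition 6

We perturb only the flat block, so in this proof $M_x=(D_x+A(B))^{-1}$ is of order $b$, with $\|M_x\|\le7/6$. Note that $b^3/n\le N^{-9\delta}$. We write $\hat{\mathbb E}$ for the average over the samples.

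**Fisher information.** Let $\mathcal V$ be the space of symmetric matrices of order $b$ with zero diagonal, and let $\ell=\binom b2$ be its dimension. Let $S_x$ be the orthogonal projection of $M_x$ on $\mathcal V$. By (1), $\mathbb E\det(I+\tau M_xH)=1$ for all $\tau$ and all $H\in\mathcal V$. The coefficient of $\tau$ gives $\mathbb ES_x=0$. With $\mathcal I$ the covariance operator of $S_x$, the coefficient of $\tau^2$ gives
$$\mathbb E\operatorname{tr}(M_xHM_xH)=\langle H,\mathcal IH\rangle. \tag{20}$$

As $\tau\to0$, the squared Hellinger distance between the laws of $A(B)$ and $A(B)+\tau H$ is $\frac14\tau^2\langle H,\mathcal IH\rangle+o(\tau^2)$. The pair cumulants change by $-2\tau A(B)_{ij}H_{ij}+O(\tau^2)$. Propositions 2 and 3 thus imply that all eigenvalues of $\mathcal I$ are at least $c/b$.

**The direction.** Put
$$Y_i=\mathcal I^{-1}S_{X_i},\qquad \zeta=\frac1n\sum_{i=1}^nY_i,\qquad Q=\langle\zeta,\mathcal I\zeta\rangle=\hat{\mathbb E}\operatorname{tr}(M_x\zeta).$$
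The following three estimates hold with probability $1-o(1)$.

1. The vectors $\mathcal I^{1/2}Y_i$ are centered, have identity covariance, and have squared norm at most $Cb^2$. Hence $\mathbb EQ=\ell/n$ and $\operatorname{Var}Q\le2\ell/n^2+Cb^2\ell/n^3$. By Chebyshev's inequality, $Q=(1+o(1))\,b^2/(2n)$. In particular $\|\zeta\|_{\rm F}^2\le CbQ=o(1)$.

2. We have $\|Y_i\|_{\rm F}\le Cb^{3/2}$. The covariance operator of $Y_i$ has norm at most $Cb$, so $u^\top\mathbb E[Y_i^2]u=\sum_j\mathbb E(e_j^\top Y_iu)^2\le Cb^2$ for unit vectors $u$. Expanding the fourth power and using $|\operatorname{tr}(YY'YY')|\le\operatorname{tr}(Y^2Y'^2)$ gives
$$\mathbb E\operatorname{tr}\zeta^4\le\frac{\mathbb E\|Y_1\|_{\rm F}^4}{n^3}+\frac{3\|\mathbb EY_1^2\|_{\rm F}^2}{n^2}\le\frac{Cb^5}{n^2}.$$
By Markov's inequality, $\operatorname{tr}\zeta^4=o(Q)$.

3. The maps $H\mapsto M_xHM_x$ are self-adjoint, with norm at most $2$, on a space of dimension $b^2$. By the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3), the mean of $n$ independent copies deviates from its expectation by more than $u$ in operator norm with probability at most $2b^2e^{-nu^2/128}$. With (20), this gives
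$$\hat{\mathbb E}\operatorname{tr}(M_x\zeta M_x\zeta)=Q+O\big(\sqrt{\log N/n}\,\|\zeta\|_{\rm F}^2\big)=(1+o(1))Q.$$

**The gain.** For $|\tau|\le1$, let $L_\tau$ be obtained from $L^*$ by replacing $A(B)$ with $A(B)+\tau\zeta$. Then $G(L_\tau)=\hat{\mathbb E}\log\det(I+\tau M_x\zeta)$. The terms of order at least four in its power series sum to $O(\operatorname{tr}\zeta^4)$. So, for some number $R$ that does not depend on $\tau$,
$$G(L_\tau)=\tau Q-\tfrac12\tau^2Q+\tau^3R+o(Q).$$
The cubic term cancels in the combination
$$8\,G(L_{1/6})+G(L_{-1/3})=\tfrac56Q+o(Q).$$
One of these two kernels, which we call $L''$, therefore has $G(L'')\ge(5/54-o(1))Q\ge b^2/(25n)$. Since $\|\zeta\|_{\rm F}=o(1)$, it belongs to $\mathcal C_{1/2}$ and satisfies $\|L''\|_1\le\|L^*\|_1+Cb\|\zeta\|_{\rm F}\le3N$. ∎
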